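# AVERAGE COST VALUE ITERATION WITH WEIGHTED NORMS: A SHORT PROOF BY CONTRACTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Gordienko and Hernández-Lerma on the convergence of *value iteration* for average cost Markov control processes on Borel spaces. Under their continuity-compactness and weighted minorization-drift assumptions, a power of the dynamic programming operator, minus a linear functional, is a contraction in a weighted supremum norm. Banach's theorem then yields both the optimality equation and geometric convergence of the algorithm. Their continuity assumption on the transition law makes the convergence uniform on compact sets. Their recurrence assumptions are not needed.

*Mathematics Subject Classification*: 93E20, 90C40.

*Key words and phrases*: Markov control processes, average cost, value iteration, weighted norms, contraction.

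**1. Introduction.** This paper is concerned with the *value iteration* (VI) algorithm, which goes back to White [12], for Markov control processes with Borel spaces, possibly unbounded costs and the *average cost* (AC) criterion. Gordienko and Hernández-Lerma [6, Theorem 2.6] proved its convergence under weighted norm hypotheses and a topological recurrence condition. Their proof takes from [5] a solution of the *average cost optimality equation* (ACOE), a geometric ergodicity estimate and an equicontinuity lemma. It then extracts limits by Ascoli's theorem and identifies them by means of an invariant measure.

We replace all of these steps by one contraction estimate (Lemma 3.2). Apart from Banach's theorem, the only result we quote is the measurable selection theorem underlying dynamic programming. Our main result (Theorem 2.4) contains that of [6] and adds a geometric rate.

Several ideas come from earlier work. The splitting of the transition law is that of Nummelin [9]. Vega-Amaya [11] applied Banach's theorem to the residual kernel to solve the ACOE, by an iteration different from VI. Adding a large constant to the weight is the device of Hairer and Mattingly [8]. Their seminorm contraction was applied to VI in [10] and, for diffusions, in [1]; it requires a minorization on a large level set of the weight, which the hypotheses of [6] do not give in one step (see Section 5). Lemma 3.1(b) supplies a substitute by waiting at the regeneration measure, much as self-loops are used for finite models in [3, 4]. Since that bound holds at every state, we need neither level sets nor seminorms. Finally, an exponential rate under Lyapunov-like ergodicity conditions was already obtained in [7]. We have not been able to compare that proof with ours, and we claim no priority for the rate.

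The results are stated in Section 2 and proved in Sections 3 and 4. Section 5 contains an example.

**2. Assumptions and main results.** We use the control model $(X,A,Q,c)$ of [6]. Thus $X$ and $A$ are Borel spaces with metrics $d_1$ and $d_2$, the sets $A(x)$ of feasible actions are nonempty, and $\mathbb K:=\{(x,a)\mid a\in A(x)\}$ is Borel. The transition law $Q$ is a stochastic kernel on $X$ given $\mathbb K$, and the cost $c$ is measurable on $\mathbb K$. Let $\Delta$ be the class of all policies, and $\Delta_0$ that of the stationary ones, i.e., of the measurable $f:X\to A$ with $f(x)\in A(x)$. We write
$$c_f(x):=c(x,f(x)),\qquad Q_fu(x):=\int_X u(y)\,Q(dy\mid x,f(x)),\qquad \nu(u):=\int_X u\,d\nu .$$

ASSUMPTION 2.1. There is a measurable function $v:X\to[1,\infty)$ such that, for each $x\in X$:

(a) $A(x)$ is compact;

(b) $c(x,\cdot)$ is lower semicontinuous (l.s.c.) and $0\le c(x,\cdot)\le v(x)$;

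(c) $a\mapsto Q(B\mid x,a)$ is continuous for every Borel set $B$, and $a\mapsto\int v(y)\,Q(dy\mid x,a)$ is finite and continuous.

In [6] only $\inf v>0$ is required. This is no more general, since multiplying $v$ by a large constant preserves all the assumptions.

ASSUMPTION 2.2. There are a probability measure $\nu$ with $\nu(v)<\infty$, numbers $0\le\alpha<1$ and $\gamma>0$, and measurable functions $h_f:X\to[0,1]$ such that, for all $f\in\Delta_0$:

(a) $Q(\cdot\mid x,f(x))\ge h_f(x)\nu(\cdot)$ for all $x\in X$;

(b) $Q_fv\le h_f\,\nu(v)+\alpha v$;

(c) $\nu(h_f)\ge\gamma$.

The last assumption is used only for uniformity on compact sets. For a signed measure $\mu$, let $\|\mu\|_v:=\int v\,d|\mu|$.

ASSUMPTION 2.3. The map $x\mapsto A(x)$ is continuous in the Hausdorff metric, and for each $x$ there is a nondecreasing $\psi_x:[0,\infty)\to[0,\infty)$ such that
$$\|Q(\cdot\mid x,a)-Q(\cdot\mid x',a')\|_v\le\psi_x(\max\{d_1(x,x'),d_2(a,a')\})$$
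for all $a\in A(x)$ and $(x',a')\in\mathbb K$. If $A(x)\equiv A$, the inequality is required only for $a'=a$.

Let $\Phi_v$ be the Banach space of measurable functions $u$ on $X$ with $\|u\|_v:=\sup_X|u|/v<\infty$. For $u\in\Phi_v$ define
$$Tu(x):=\inf_{a\in A(x)}\Big[c(x,a)+\int_X u(y)\,Q(dy\mid x,a)\Big].$$
The $n$-stage cost, the average cost and the optimal $n$-stage cost are
$$J_n(\delta,x):=E_x^\delta\sum_{t=0}^{n-1}c(x_t,a_t),\quad J(\delta,x):=\limsup_{n\to\infty}\frac{J_n(\delta,x)}n,\quad v_n(x):=\inf_\Delta J_n(\delta,x),$$
with $v_0:=0$. Fix a state $z$. The VI algorithm computes
$$j_n:=v_n(z)-v_{n-1}(z),\qquad \phi_n:=v_n-v_n(z).$$

THEOREM 2.4. *Suppose that Assumptions 2.1 and 2.2 hold. Then:*

(a) *Exactly one pair $(\varrho^*,\phi^*)\in\mathbb R\times\Phi_v$ with $\phi^*(z)=0$ satisfies the ACOE*
$$\varrho^*+\phi^*=T\phi^*, \tag{2.1}$$
*and some $f^*\in\Delta_0$ attains the infimum in $T\phi^*$.*

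(b) *There are constants $C$ and $0<\eta<1$ such that*
$$|j_n-\varrho^*|+\|\phi_n-\phi^*\|_v\le C\eta^n\qquad\forall n\ge1. \tag{2.2}$$

(c) *If Assumption 2.3 also holds, then $\phi_n\to\phi^*$ uniformly on compact sets.*

Remark. Assumptions 2.1 and 2.2 are Assumptions 2.1 and 2.3 of [6], and Assumption 2.3 is part of Assumption 2.4 (or 2.4′) of [6]. By uniqueness, the pair in (a) is the one considered there, which is also normalized by $\phi^*(z)=0$. Hence Theorem 2.4 contains [6, Theorem 2.6]. We do not use Harris recurrence [6, Assumption 2.2], topological recurrence [6, (2.19)], or continuity of the cost in the state.

Theorem 2.4 also identifies $\varrho^*$ and shows that the VI policies are nearly optimal.

COROLLARY 2.5. *Under Assumptions 2.1 and 2.2, for every $x\in X$:*

(a) $J(f^*,x)=\varrho^*\le\liminf_n J_n(\delta,x)/n$ *for all $\delta\in\Delta$, so $f^*$ is AC-optimal;*

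(b) *if $n\ge2$ and $f_n\in\Delta_0$ attains the infimum in $Tv_{n-1}$, then*
$$0\le J(f_n,x)-\varrho^*\le \frac{2C\nu(v)}{1-\alpha}\,\eta^{n-1}.$$

**3. Proof of Theorem 2.4.** Assumptions 2.1 and 2.2 are in force throughout this section. We first recall the standard dynamic programming facts. They rest on the following selection theorem [2, Corollary 1]: *if $\mathbb K$ is Borel with nonempty compact sections $A(x)$, and $F:\mathbb K\to\mathbb R$ is Borel and l.s.c. in $a$, then some $f\in\Delta_0$ satisfies $F(x,f(x))=\min_{A(x)}F(x,\cdot)$ for all $x$.*

By Assumption 2.1(c) and monotone convergence, $\int u\,dQ(\cdot\mid x,a)$ is l.s.c. in $a$ for measurable $u\ge0$. Applying this to $u+\|u\|_vv$ gives the same for every $u\in\Phi_v$. Thus for each $u\in\Phi_v$ there is an $f\in\Delta_0$ with
$$Tu=c_f+Q_fu, \tag{3.1}$$
and $Tu\in\Phi_v$ by Assumption 2.2(b). Backward induction gives $J_n(\delta,\cdot)\ge T^n0$ for every $\delta$, with equality for the Markov policy formed from the minimizers. Hence $v_n=T^n0$.

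Now put
$$b:=\frac{\nu(v)}{1-\alpha}\ge1,\qquad R_fu:=Q_fu-h_f\,\nu(u).$$
Parts (a) and (b) of Assumption 2.2 say that $R_f$ is a positive operator and that $R_fv\le\alpha v$.

LEMMA 3.1. *Let $P:=Q_{g_n}\cdots Q_{g_1}$, where $g_1,\dots,g_n\in\Delta_0$. Then:*

(a) $Pv\le b+\alpha^nv$;

(b) $Pu\ge\gamma^n\nu(u)(1-\alpha^nv)$ *for every nonnegative $u\in\Phi_v$.*

Proof. (a) Assumption 2.2(b) gives $Q_f(v-b)\le\alpha(v-b)$ for all $f$. Hence $P(v-b)\le\alpha^n(v-b)\le\alpha^nv$.

(b) Let $u_0:=u$, $u_k:=Q_{g_k}u_{k-1}$ and $s:=\gamma^n\nu(u)$. Integrating $u_k\ge h_{g_k}\nu(u_{k-1})$ gives $\nu(u_k)\ge\gamma\nu(u_{k-1})$. As $\gamma\le1$, it follows that $\nu(u_k-s)\ge0$ for $0\le k\le n$. Therefore
$$u_k-s=Q_{g_k}(u_{k-1}-s)\ge R_{g_k}(u_{k-1}-s),\qquad 1\le k\le n.$$
Since $u_0-s\ge-sv$, iteration yields $u_n-s\ge-s\alpha^nv$. ■

Choose $N\ge1$ with $14b\alpha^N\le1$, and set
$$\varepsilon:=\gamma^N,\qquad \theta:=1-\frac\varepsilon2\in[\tfrac12,1),\qquad w:=\frac{2b}\varepsilon+v .$$
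The norm $\|u\|_w:=\sup_X|u|/w$ is equivalent to $\|u\|_v$.

LEMMA 3.2. *The operator $Su:=T^Nu-\varepsilon\nu(u)$ satisfies*
$$\|Su-Su'\|_w\le\theta\|u-u'\|_w\qquad\forall u,u'\in\Phi_v .$$

Proof. Write $u-u'=\|u-u'\|_w\,e$ with $|e|\le w$. Let $g_k$ be a minimizer in (3.1) for the function $T^{k-1}u'$. Then
$$T^ku-T^ku'\le Q_{g_k}(T^{k-1}u-T^{k-1}u'),$$
so that, with $P:=Q_{g_N}\cdots Q_{g_1}$,
$$Su-Su'\le\|u-u'\|_w\,[Pe-\varepsilon\nu(e)]. \tag{3.2}$$
Let $s:=\varepsilon\nu(w-e)$. Since $2b\le\varepsilon\nu(w)\le3b$ and $0\le w-e\le2w$, we have
$$2b-\varepsilon\nu(e)\le s\le6b.$$
Applying Lemma 3.1(a) to $Pw$ and Lemma 3.1(b) to $P(w-e)$, we obtain
$$\begin{aligned}
Pe=Pw-P(w-e)&\le\frac{2b}\varepsilon+b+\alpha^Nv-s+s\alpha^Nv\\
&\le\varepsilon\nu(e)+\Big(\frac{2b}\varepsilon-b\Big)+7b\alpha^Nv\\
&\le\varepsilon\nu(e)+\theta w .
\end{aligned}$$
The last step uses $2b/\varepsilon-b=\theta\cdot2b/\varepsilon$ and $7b\alpha^N\le\frac12\le\theta$. Insert this in (3.2), and then interchange $u$ and $u'$. ■

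Proof of Theorem 2.4. (a), (b) By Banach's theorem there is a $u^*\in\Phi_v$ with $\|S^ku-u^*\|_w\le\theta^k\|u-u^*\|_w$ for all $u$ and $k$. Write $[u]:=u-u(z)$, which defines a bounded linear map on $\Phi_v$, and let $\phi^*:=[u^*]$.

Since $T$ commutes with the addition of constants, $S^ku$ and $T^{kN}u$ differ by a constant. Thus $[T^nu]=[S^kT^ru]$ for $n=kN+r$, $0\le r<N$. With $\eta:=\theta^{1/N}$, it follows that for each $u\in\Phi_v$ there is a constant $C_u$ such that
$$\|[T^nu]-\phi^*\|_v\le C_u\eta^n\qquad\forall n\ge0. \tag{3.3}$$
For $u=0$ this reads $\|\phi_n-\phi^*\|_v\le C_0\eta^n$.

Next, let
$$M(x):=\max_{a\in A(x)}\int_X v(y)\,Q(dy\mid x,a),$$
which is finite by Assumption 2.1. Clearly $|Tu-Tu'|\le\|u-u'\|_vM$. As $T\phi_{n-1}=j_n+\phi_n$, we get
$$|j_n+\phi_n(x)-T\phi^*(x)|\le C_0\eta^{n-1}M(x)\qquad\forall x\in X. \tag{3.4}$$
Define $\varrho^*:=T\phi^*(z)$. Taking $x=z$ in (3.4) gives $|j_n-\varrho^*|\le C_0\eta^{n-1}M(z)$, which completes the proof of (2.2). Letting $n\to\infty$ in (3.4) gives (2.1), and (3.1) provides $f^*$.

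If $(\varrho,\phi)\in\mathbb R\times\Phi_v$ also solves the ACOE and $\phi(z)=0$, then $[T^n\phi]=\phi$ for all $n$. Hence $\phi=\phi^*$ by (3.3), and $\varrho=T\phi(z)=\varrho^*$.

(c) From (2.1), (3.4) and the bound on $j_n$,
$$|\phi_n(x)-\phi^*(x)|\le C_0\eta^{n-1}(M(x)+M(z)).$$
It therefore suffices to show that $M$ is locally bounded. Fix $x$. For $x'$ close enough to $x$, we have $d_1(x,x')\le1$ and each $a'\in A(x')$ lies within distance $1$ of some $a\in A(x)$ (take $a=a'$ if $A(x)\equiv A$). Assumption 2.3 then gives $M(x')\le M(x)+\psi_x(1)$. ■

**4. Proof of Corollary 2.5.** (a) Since $v_n=\phi_n+j_1+\dots+j_n$, (2.2) gives $v_n(x)/n\to\varrho^*$. As $J_n(\delta,x)\ge v_n(x)$, the inequality follows. Iterating $\varrho^*+\phi^*=c_{f^*}+Q_{f^*}\phi^*$ yields
$$J_n(f^*,\cdot)=n\varrho^*+\phi^*-Q_{f^*}^n\phi^*.$$
At each $x$ the last term is bounded in $n$, by Lemma 3.1(a). Hence $J(f^*,x)=\varrho^*$.

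(b) The lower bound follows from (a). For $f:=f_n$, (2.2) gives
$$c_f+Q_f\phi_{n-1}-\phi_{n-1}=j_n+\phi_n-\phi_{n-1}\le\varrho^*+2C\eta^{n-1}v .$$
Apply $Q_f^t$, average over $0\le t<m$, and let $m\to\infty$. By Lemma 3.1(a), the telescoping terms vanish in the limit and $\limsup_t Q_f^tv\le b$. Thus $J(f,x)\le\varrho^*+2Cb\eta^{n-1}$. ■

**5. Example.** We conclude with a model showing that Theorem 2.4 covers more than [6, Theorem 2.6], and that the one-step contraction of [8] need not hold under the hypotheses of the latter.

Let $X=\{0,1,\dots,m\}$ with $m\ge4$, and suppose there is a single action. From $x\ge1$ the chain moves to $x-1$. From $0$ it moves to $0$ or $4$, each with probability $1/2$. Take
$$v(0)=16,\qquad v(x)=2^x\ \ (x\ge1),\qquad h(0)=\tfrac12,\qquad h(1)=1,\qquad h(x)=0\ \ (x\ge2).$$
Let $\nu$ be the Dirac measure at $0$, and let $0\le c\le v$. Then Assumptions 2.1–2.3 hold with $\alpha=\gamma=1/2$.

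Condition (2.19) of [6] requires the invariant measure to charge every nonempty open set. It fails for $m\ge5$, because state $5$ is transient.

For $m=4$ all the hypotheses of [6] hold. Applied to Dirac measures, the contraction in [8, Theorem 1.3] would give a weight $W>0$ with
$$\|Q(\cdot\mid x)-Q(\cdot\mid y)\|_W<W(x)+W(y)\qquad\text{for all }x\ne y .$$
The pair $(1,2)$ gives $W(0)<W(2)$. The pairs $(0,3)$ and $(0,4)$ give
$$\tfrac12(W(0)+W(4))+W(2)<W(0)+W(3),$$
$$\tfrac12(W(0)+W(4))+W(3)<W(0)+W(4).$$
Adding these yields $W(2)<W(0)$, so no such weight exists.

**References**

[1] S. R. Anugu and G. Pang, *Exponential rate of convergence of relative value iteration algorithms for ergodic controls of diffusions*, arXiv:2606.31431.

[2] L. D. Brown and R. Purves, *Measurable selections of extrema*, Ann. Statist. 1 (1973), 902–912.

[3] R. Cavazos-Cadena, *A note on the convergence rate of the value iteration scheme in controlled Markov chains*, Systems Control Lett. 33 (1998), 221–230.

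[4] Z. Chen, Z. Chen, N. Si and S. Wang, *Achieving $\varepsilon^{-2}$ dependence for average-reward Q-learning with a new contraction principle*, arXiv:2601.21301.

[5] E. Gordienko and O. Hernández-Lerma, *Average cost Markov control processes with weighted norms: existence of canonical policies*, Appl. Math. (Warsaw) 23 (1995), 199–218.

[6] —, —, *Average cost Markov control processes with weighted norms: value iteration*, ibid., 219–237.

[7] E. Gordienko, R. Montes-de-Oca and A. Minjárez-Sosa, *Approximation of average cost optimal policies for general Markov decision processes with unbounded costs*, Math. Methods Oper. Res. 45 (1997), 245–263.

[8] M. Hairer and J. C. Mattingly, *Yet another look at Harris' ergodic theorem for Markov chains*, in: Seminar on Stochastic Analysis, Random Fields and Applications VI, Birkhäuser, Basel, 2011, 109–117; arXiv:0810.2777.

[9] E. Nummelin, *General Irreducible Markov Chains and Non-Negative Operators*, Cambridge University Press, Cambridge, 1984.

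[10] Y. Shen, K. Obermayer and W. Stannat, *On average risk-sensitive Markov control processes*, arXiv:1403.3321.

[11] O. Vega-Amaya, *The average cost optimality equation: a fixed point approach*, Bol. Soc. Mat. Mexicana (3) 9 (2003), 185–195.

[12] D. J. White, *Dynamic programming, Markov chains, and the method of successive approximations*, J. Math. Anal. Appl. 6 (1963), 373–376.
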